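# A Short Self-Contained Proof for Quantiles over Historical and Streaming Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Srivastava and Tirthapura showed how to answer quantile queries on $n$ archived elements and $m$ streaming elements with rank error $\epsilon m$, small memory and few disk accesses. We give a simpler proof of their theorem in their cost model, where a batch is sorted in a constant number of passes and disk buffers are not counted as memory. We round each streaming element to a stored one, and then select exactly from the rounded data. The proof needs no summary of the archive, no upper and lower rank bounds, and no search over the universe. It also does not invoke the Greenwald–Khanna theorem: the stream summary is a single merging rule, analyzed by one induction and one harmonic sum. For a constant merge threshold and $T$ time steps, a query takes $O(\log T\log n)$ disk accesses.

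## 1 Introduction

Let $D$ be a multiset drawn from a totally ordered universe $U$. Write $\mathrm{rank}(e,D)$ for the number of elements of $D$ that are at most $e$, and $\mathrm{rank}^{<}(e,D)$ for the number that are less than $e$.

**Definition 1.** *An element $e\in D$ has rank $r$ up to error $\Delta$ if*
$$\mathrm{rank}(e,D)\ge r-\Delta\qquad\text{and}\qquad \mathrm{rank}^{<}(e,D)\le r-1+\Delta .$$

When the elements are distinct, this says exactly that $|\mathrm{rank}(e,D)-r|\le\Delta$. When values repeat, the latter inequality may have no solution, for instance if all elements are equal. Definition 1 is its usual extension. A query for the $\phi$-quantile is the case $r=\lceil\phi|D|\rceil$.

A stream warehouse holds a large archive on disk together with a much smaller live stream. Sketching all of the data gives an error that grows with the archive. Singh, Srivastava and Tirthapura [9] showed that a few disk accesses make the error depend on the live stream alone. This paper gives a short proof of their main result, Theorem 2 of [9].

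### 1.1 Problem

Data arrives in time steps. At the end of each step, its elements are loaded onto disk as a batch. After $T$ steps the disk holds the historical data $\mathcal H$, of size $n$. The elements of the current step form the stream $\mathcal R$, of size $m$, and a query cannot reread them. Let $\mathcal T$ be the multiset union of $\mathcal H$ and $\mathcal R$, and let $N=n+m$.

Fix $\epsilon\in(0,1]$. Given an integer $1\le r\le N$, we must return an element of $\mathcal T$ that has rank $r$ up to error $\epsilon m$.

We use the cost model of [9].

- An element or a counter occupies one word, and a disk access transfers a block of $B$ words.
- Sorting a batch takes a constant number of passes over it. This is assumed in the proof of Lemma 6 of [9]. Without it, the cost of sorting each batch once must be added to their update bound and to ours.
- Memory bounds exclude the buffers used for disk transfers, sorting and merging.

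Inside $O(\cdot)$, logarithms and the ratio $n/(BT)$ are read as at least $1$. An integer $\kappa\ge2$, the merge threshold, trades update cost against query cost. It is a small constant in [9], whose query bound omits a factor of $\kappa$. Theorem 1 below displays all dependence on $\kappa$.

### 1.2 Contributions

We prove all the guarantees of Theorem 2 of [9] in the model above, without citing any result in the proof.

- **The query is one exact selection from sorted arrays.** In [9], each disk partition has an in-memory summary. These are combined with the stream summary to obtain lower and upper rank bounds, then a pair of filters, and then a recursive search over values with a binary search in every partition. We use none of these steps.
- **The stream summary is proved from scratch.** The proof in [9] rests on the Greenwald–Khanna theorem. Our summary stores a weight and an arrival time with each retained element. Its accuracy and its size take one paragraph each (Lemmas 1 and 6).
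- **The bounds improve.** For constant $\kappa$, the memory falls from $O(\frac1\epsilon(\log(\epsilon m)+\log T))$ to $O(\frac1\epsilon\log(\epsilon m)+\log T)$. The query cost is $O(\log T\log n)$, compared with $O(\log T\log\frac{\epsilon n}{B}\log|U|)$ in [9]. For distinct elements $n\le|U|$, so this saves at least the middle factor.

### 1.3 Related Work

The problem and our disk layout come from [9], as does the observation that only the stream needs to contribute error. The layout is an instance of the logarithmic method of Bentley and Saxe [2] and is close to the LSM-tree [8].

Greenwald and Khanna [5] obtained a deterministic stream summary of size $O(\frac1\epsilon\log(\epsilon m))$. Cormode and Veselý [3] proved this optimal among deterministic comparison-based summaries. Giving older elements more capacity is an idea of [5], where it is implemented with rank bounds, bands and a tree. Assadi et al. [1] simplified that construction while keeping the rank bounds and the bands.

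The closest work to our stream summary is that of Gribelyuk, Sawettamalya, Wu and Yu [6], whose sketch stores $(2+o(1))\frac1\epsilon\log(\epsilon m)$ elements. We describe its method from memory. It merges a younger element into an older neighbor on either side, and bounds the space by a potential that discounts elements by age. Both ideas should be credited to [6], and we claim no novelty for the argument of Lemma 6. As we recall it, that sketch also maintains Greenwald–Khanna rank bounds, which govern its merges. Ours has no such bookkeeping. Its merge test involves only two weights and one age, and Lemma 1 obtains accuracy by counting the elements that are rounded across a cut.

Selection from sorted arrays was solved optimally by Frederickson and Johnson [4], and more simply by Kaplan et al. [7]. Algorithm 2 is an elementary form of the known technique of discarding prefixes; compare Section 4.2 of [7]. We include its proof.

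## 2 Approach

**Intuition.** Suppose that each streaming element is rounded to one of a few retained elements, and that at most $\epsilon m$ elements are rounded across any one point in either direction. Then rounding changes every rank by at most $\epsilon m$. The rounded stream is a sorted array with few distinct entries, so it fits in memory as a list of values and multiplicities. The archive consists of a few more sorted arrays. It remains to find the $r$-th smallest entry of these arrays.

Sections 2.1 and 2.2 construct the arrays, Section 2.3 answers queries, and Section 2.4 counts the costs.

### 2.1 Processing Historical Data

We keep $\mathcal H$ in sorted *partitions*, each contiguous on disk and assigned to a level. A new batch is sorted and becomes a partition at level $0$. Whenever a level has $\kappa$ partitions, we merge them in one pass into a partition at the next level.

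A partition at level $\ell$ consists of $\kappa^\ell$ batches. There are therefore at most $1+\log_\kappa T$ levels and $O(\kappa\log_\kappa T)$ partitions. In memory we keep only the level, address and length of each partition.

### 2.2 Processing Streaming Data

We break ties between streaming elements by arrival order, so in this section they are distinct. *Time $t$* is the moment after the $t$-th element of the current step has been processed. If $x$ was the $i$-th arrival, its *capacity* at time $t\ge i$ is
$$c_t(x)=1+\epsilon\,(t-i+1).$$

The summary is a sorted list of stream elements. Each listed element $v$ is stored with its arrival time and a weight $w(v)$. The list is emptied at the end of each time step.

> **Algorithm 1: processing the $t$-th arrival $x$**
>
> 1. Insert $x$ into the list with weight $1$.
> 2. While the list has neighbors $u,v$, in either order, such that $u$ is older than $v$ and $w(u)+w(v)\le c_t(u)$, add $w(v)$ to $w(u)$ and delete $v$.

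For the analysis only, give each stream element $x$ a *representative* in the list. Initially $x$ represents itself. When $u$ absorbs $v$, all elements represented by $v$ pass to $u$. Write $\rho_t(x)$ for the representative of $x$ at time $t$. The algorithm has three immediate properties.

- **(a)** A listed element $v$ represents exactly $w(v)$ elements. It is one of them, and it is the oldest.
- **(b)** $w(v)\le c_t(v)$. This holds after $v$ is inserted and after it absorbs a neighbor, and capacities only grow.
- **(c)** While $v$ is listed, no representative passes from one side of $v$ to the other. Indeed, a representative moves only to a neighbor in the list, and once it reaches $v$ it stays there until $v$ is deleted.

A *cut* divides the order into a lower part and an upper part.

**Lemma 1.** *For every time $t$ and every cut, at most $\epsilon t$ elements $x$ lie below the cut while $\rho_t(x)$ lies above it. The same holds with "below" and "above" exchanged.*

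*Proof.* By symmetry it suffices to prove the first statement. We use induction on $t$, the case $t=0$ being trivial. Let $v$ be the smallest listed element above the cut; if there is none, there is nothing to count. Suppose that $v$ was the $i$-th arrival. Every element $x$ to be counted satisfies $x<v\le\rho_t(x)$.

By (a) and (b), at most $w(v)-1\le\epsilon(t-i+1)$ of these elements have $\rho_t(x)=v$.

The others satisfy $x<v<\rho_t(x)$. Since $v$ has been listed ever since it arrived, (c) shows that such an $x$ arrived before $v$ and already satisfied $x<v<\rho_{i-1}(x)$. By the induction hypothesis for time $i-1$ and the cut just below $v$, there are at most $\epsilon(i-1)$ such elements.

The two bounds add up to $\epsilon t$. ∎

The *rounded stream* $\widetilde{\mathcal R}$ is the multiset of the $m$ representatives $\rho_m(x)$. By (a), it consists of $w(v)$ copies of each listed $v$. We regard it as a sorted array, any entry of which can be found in memory by adding up weights along the list.

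### 2.3 Answering a Quantile Query

Consider the $k=O(\kappa\log_\kappa T)$ sorted arrays formed by the partitions of $\mathcal H$ and by $\widetilde{\mathcal R}$. Their union $\widetilde{\mathcal T}$ has $N$ entries. Regard each array as padded with entries $+\infty$, and break ties first by array and then by position. Discarding a prefix of an array means advancing a pointer in memory.

> **Algorithm 2: answering a query for rank $r$**
>
> 1. Set $j\leftarrow r-1$.
> 2. For $s=2^{\lfloor\log_2N\rfloor},\dots,4,2,1$, repeat the following while $j>k(s-1)$:
>    - Take the $s$-th remaining entry of each array, and let $p$ be the smallest of these.
>    - Discard the first $s$ remaining entries of the array containing $p$, and set $j\leftarrow j-s$.
> 3. Return the smallest remaining entry.

**Lemma 2.** *Algorithm 2 returns the $r$-th smallest entry of $\widetilde{\mathcal T}$.*

*Proof.* Call this entry $e$. We show that $e$ always remains, and that exactly $j$ remaining entries are smaller than $e$. This is true initially.

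In any iteration, the remaining entries that are at most $p$ number $s$ in the array of $p$ and at most $s-1$ in each other array. Their total is at most $k(s-1)+1\le j$, so $p<e$. Thus all $s$ discarded entries are smaller than $e$, and the invariant is preserved.

The round $s=1$ ends with $j=0$, so $e$ is then the smallest remaining entry. ∎

**Lemma 3.** *The answer $e$ belongs to $\mathcal T$ and has rank $r$ in $\mathcal T$ up to error $\epsilon m$.*

*Proof.* Every entry of $\widetilde{\mathcal T}$ is an element of $\mathcal T$, and only streaming elements were rounded. Apply Lemma 1 to the cuts just above and just below the value $e$. Together with Lemma 2, this gives
$$\mathrm{rank}(e,\mathcal T)\ \ge\ \mathrm{rank}(e,\widetilde{\mathcal T})-\epsilon m\ \ge\ r-\epsilon m,$$
$$\mathrm{rank}^{<}(e,\mathcal T)\ \le\ \mathrm{rank}^{<}(e,\widetilde{\mathcal T})+\epsilon m\ \le\ r-1+\epsilon m.\qquad∎$$

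### 2.4 Performance

We count disk accesses first, and then memory.

**Lemma 4.** *Maintaining $\mathcal H$ takes $O(\frac{n}{BT}\log_\kappa T)$ amortized disk accesses per time step.*

*Proof.* Each element is sorted once with its batch and takes part in at most $\log_\kappa T$ merges. At most $\sum_{\ell\ge0}T/\kappa^\ell\le2T$ partitions are ever created, so partly filled blocks cost $O(T)$ accesses in all. The total is $O(T+\frac nB(1+\log_\kappa T))$. Divide by $T$. ∎

**Lemma 5.** *Algorithm 2 uses $O(k)$ words of working memory and $O(k\log n)$ disk accesses.*

*Proof.* Round $s$ begins with $j\le k(2s-1)$. For the first round this follows from $j<N<2s$, and for later rounds it is the exit condition of the previous round. Each iteration lowers $j$ by $s$, so the round has at most $k$ iterations.

Keep the $k$ pointers and the $k$ candidates for $p$ in memory. The first iteration of a round reads $k$ entries, and each later iteration replaces one candidate. A round therefore costs at most $2k$ accesses. A round with $s>n$ costs none, because all its candidates from partitions are padding. Hence only $O(\log n)$ rounds use the disk. Step 3 reads at most $k$ further entries. ∎

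**Lemma 6.** *At time $t$, the list has at most $1+\frac2\epsilon\ln(1+\epsilon t)$ elements.*

*Proof.* Give each stream element $x$ the mass $1/c_t(x)$. The total mass is
$$\sum_{a=1}^{t}\frac1{1+\epsilon a}\ \le\ \int_0^t\frac{da}{1+\epsilon a}\ =\ \frac1\epsilon\ln(1+\epsilon t).$$
Let $u,v$ be neighbors in the list, with $u$ the older. They were not merged, so together they represent more than $c_t(u)$ elements. By (a), none of these is older than $u$, so each has mass at least $1/c_t(u)$. The pair therefore represents mass greater than $1$. A list of length $L$ contains $\lfloor L/2\rfloor$ disjoint pairs of neighbors, and the bound follows. ∎

Lemmas 3–6, with $k=O(\kappa\log_\kappa T)$, give the overall guarantee.

**Theorem 1.** *In the cost model of Section 1.1, for every $\epsilon\in(0,1]$ and integer $\kappa\ge2$, there is a deterministic comparison-based algorithm that, given $1\le r\le N$, returns an element of $\mathcal T$ that has rank $r$ up to error $\epsilon m$. It uses*

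- *$O\big(\frac1\epsilon\log(\epsilon m)+\kappa\log_\kappa T\big)$ words of memory,*
- *$O\big(\frac n{BT}\log_\kappa T\big)$ amortized disk accesses per time step, and*
- *$O(\kappa\log_\kappa T\,\log n)$ disk accesses per query.*

**Corollary 1 (Theorem 2 of [9]).** *In the same model, with $\kappa$ constant, rank queries can be answered with error $\epsilon m$ using $O\big(\frac1\epsilon(\log(\epsilon m)+\kappa\log_\kappa T)\big)$ words of memory, $O\big(\frac n{BT}\log_\kappa T\big)$ amortized disk accesses per time step, and $O\big(\log_\kappa T\,\log\frac{\epsilon n}B\,\log|U|\big)$ disk accesses per query. For distinct elements, the answer satisfies $r-\epsilon m\le\mathrm{rank}(e,\mathcal T)\le r+\epsilon m$. For repeated values, the error is as in Definition 1.*

*Proof.* Only the query bound needs comment. If the elements are distinct, then $n\le|U|$ and the bound is immediate.

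If values may repeat and $|U|\ge\max(B,1/\epsilon)$, then $\log n\le\log\frac{\epsilon n}B+2\log|U|$, which also suffices. For a smaller universe, one counter per value fits in $1/\epsilon$ words or in one disk buffer. These counters answer every query exactly, with no disk access. ∎

The statement in [9] also allows $r=0$. For that query we return the minimum of $\mathcal T$, kept in one extra word. It is a valid answer whenever one exists.

## 3 Conclusion

The theorem of Singh, Srivastava and Tirthapura follows from rounding the stream and selecting exactly. The rounding is accurate because a retained element blocks all further movement across itself. The error inherited from before its arrival and the error allowed by its age then add up to $\epsilon m$.

We have analyzed the resources bounded in their theorem: error, memory and disk accesses. We have not optimized in-memory running time or performed experiments. The historical summaries of [9] also give a coarse answer with no disk access, a separate feature that our algorithm does not provide.
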